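# Monotone Limits in Linear Programming Problems without Interior Points

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and formulation of the problem

This paper asks when the value of a linear program is the limit of the values of programs which approach it monotonically. For programs with non-negative variables in $L^p$ and constraints in a Banach lattice we obtain a necessary and sufficient condition.

Let $(X,Y)$ and $(Z,W)$ be two pairs of real linear spaces in duality, both pairings being written $\langle\ ,\ \rangle$. The weak and Mackey topologies on $X$ are denoted by $w(X,Y)$ and $s(X,Y)$, and likewise for the other spaces. Let $P\subset X$ and $Q\subset Z$ be convex cones containing $0$, with dual cones $P^+\subset Y$ and $Q^+\subset W$. We order each space by its cone, put $[0,u]=P\cap(u-P)$, and suppose throughout that $Q$ is weakly closed. A program $(A,P,Q,y_0,z_0)$, where $A:X\to Z$ is linear, $y_0\in Y$ and $z_0\in Z$, has the feasible set and the value

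$$S=\{x\in P;\ Ax\ge z_0\},\qquad M=\inf\{\langle x,y_0\rangle;\ x\in S\}\qquad(\inf\emptyset=\infty).$$

It is *regular* if $P$ is weakly closed and $A$ is weakly continuous.

Let $S_n$ and $M_n$ belong to programs $(A_n,P,Q,y_n,z_n)$ such that $A_nx\to Ax$ for each $x\in X$, $y_n\to y_0$ and $z_n\to z_0$, all weakly. We study two kinds of monotonicity:

(D) $\quad (A_{n+1}-A_n)(P)\subset Q,\quad z_{n+1}\le z_n,\quad y_{n+1}\le y_n$;

(U) $\quad (A_n-A_{n+1})(P)\subset Q,\quad z_n\le z_{n+1},\quad y_n\le y_{n+1}$.

Condition (D) unites conditions (II) and (III) of M. Yamasaki [15], and (U) unites his (V) and (VI). His Theorem 2 states that (II) implies $M_n\to M$ under Slater's condition: $Ax-z_0$ lies in the $s(Z,W)$-interior $Q^\circ$ of $Q$ for some $x\in P$. His Theorem 7 is the dual statement. Slater's condition cannot hold if $Q$ is the positive cone of an infinite-dimensional $L^r$ with $r<\infty$.

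By the *lattice case* we mean that $X$ and $Z$ are non-zero Banach lattices with positive cones $P$ and $Q$, that $Y=X^*$ and $W=Z^*$, and that $A$ is bounded. In this case put $W_1=\{w\in Q^+;\ \|w\|=1\}$, $f(w)=(A^*w)^+$ and

$$N_{u,t}(w)=\|f(w)\|+t\langle u,f(w)\rangle+t\langle z_0,w\rangle^-,\qquad \rho=\sup_{u\in P,\ t>0}\ \inf_{w\in W_1}N_{u,t}(w).\tag{1}$$

Under (D) the positive operators $A-A_n$ decrease, so that $\beta=\lim\|A-A_n\|$ exists. It need not be zero.

Our main result (Theorem 4) concerns the lattice case with $S\neq\emptyset$ and $X=L^p(\mu)$, where $\mu$ is $\sigma$-finite and $1\le p\le\infty$.

(A) *$M_n\to M$ holds for every sequence satisfying* (D) *if and only if $z_0$ is an interior point of $A([0,u])-Q$ for some $u\in P$.*

(B) *If moreover $p>1$ and $Z$ is $L^r(\nu)$ $(1\le r\le\infty)$ or $C_0(\Omega)$, then $\rho$ is the exact threshold. Convergence holds whenever $\beta<\rho$, and for finite $\rho$ it fails for some sequence with $\beta=\rho$.*

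The sequences which establish failure have $S_n=\emptyset$. The sufficiency in (A) extends to arbitrary paired spaces (Theorem 1), where it contains Theorem 2 of [15]. The sufficiency in (B) holds in every lattice case, with an error estimate (Theorem 2). Equality constraints are treated for $1<p<\infty$ in Theorem 5, and condition (U) in § 4. Examples show that (A) fails for some other lattices $X$ and that (B) fails for $p=1$.

The framework is due to K. S. Kretschmer [7]. For finite programs see D. H. Martin [9] and R. J.-B. Wets [14]. In Banach spaces, S. M. Robinson [11; 12] proved stability under changes of the data which are small in norm, provided that $z_0$ is interior to $A(P)-Q$. The admissible size of such changes is the distance to infeasibility, studied by J. Renegar [10], A. S. Lewis [8], A. L. Dontchev, Lewis and R. T. Rockafellar [4], and A. D. Ioffe [5]. These results cover sequences for which $\beta$ is less than that distance. The number $\rho$ is never smaller than the distance, and it may be arbitrarily many times larger, or infinite (Examples 1 and 2). The idea of measuring an operator modulo order intervals comes from B. de Pagter and A. R. Schep [2].

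## § 2. Preliminaries

This section collects known facts in the forms that we need.

The dual of a regular program is $(-A^*,Q^+,P^+,-z_0,-y_0)$. Its value is $-M^*$, where

$$M^*=\sup\{\langle z_0,w\rangle;\ w\in Q^+,\ A^*w\le y_0\}\le M .$$

**PROPOSITION 1** (cf. [13]). *Let the program be regular. If $y_0$ is in the $s(Y,X)$-interior of $A^*(K)+P^+$ for a weakly bounded set $K\subset Q^+$, then $M=M^*$.*

PROOF. Clearly $M^*>-\infty$, and we may suppose $M^*<\infty$. Let $H$ be the convex set of pairs $(A^*w+y,s)$ with $w\in Q^+$, $y\in P^+$ and $s<\langle z_0,w\rangle$. It does not contain $(y_0,M^*)$, and it has an interior point of the form $(y_0,s)$. A hyperplane separating $(y_0,M^*)$ from $H$ is therefore not vertical. Thus there is $x\in X$ with

$$\langle z_0,w\rangle\le M^*+\langle x,A^*w+y-y_0\rangle\qquad(w\in Q^+,\ y\in P^+).$$

By the bipolar theorem $x\in S$. Taking $w=0$ and $y=0$ gives $\langle x,y_0\rangle\le M^*$. ∎

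The next two propositions refer to the lattice case. They are forms of Robinson's open mapping theorem [12].

**PROPOSITION 2.** *Let $C$ be a nonempty bounded closed convex set in a Banach space, $T$ a bounded operator from that space into $Z$, and $z\in Z$. If $\sup_{x\in C}\langle Tx-z,w\rangle\ge\delta>0$ for all $w\in W_1$, then $T(C)-Q$ contains the open ball with center $z$ and radius $\delta$.*

PROOF. The support function of $D=T(C)-z-Q$ is at least $\delta\|w\|$ on $W$. Hence the closure of $D$ contains the ball of radius $\delta$ about $0$. Let $\|v\|\le(1-\theta)\delta$ with $0<\theta<1$, and put $v_0=v/(1-\theta)$. Choose successively $a_i=Tx_i-z-q_i\in D$ so that $v_{i+1}=(v_i-a_i)/\theta$ has norm at most $\delta$. Then $v=(1-\theta)\sum\theta^ia_i$. The point $x=(1-\theta)\sum\theta^ix_i$ lies in $C$, and $Tx-z-v\in Q$ because $Q$ is closed. ∎

Put

$$\sigma(A,z)=\inf_{w\in W_1}\{\|(A^*w)^+\|+\langle z,w\rangle^-\}.$$

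For a feasible system this is the distance to infeasibility, a change of the data being measured by $\|\Delta A\|+\|\Delta z\|$ (cf. [8; 10]). We use this interpretation only for comparison. By (1), $\rho\ge\sigma(A,z_0)$, and $\rho>0$ implies $\sigma(A,z_0)>0$.

**PROPOSITION 3.** *If $\sigma(A,z)>\delta>0$, then for each $v\in Z$ there are $x\in P$ and $s\ge0$ with*

$$Ax-sz\ge v,\qquad\max(\|x\|,s)\le\|v\|/\delta.\tag{2}$$

*Moreover $z$ is interior to $A(K)-Q$ for some bounded $K\subset P$.*

PROOF. For (2), apply Proposition 2 at the origin to $T(x,s)=Ax-sz$ and $C=\{x\in P;\ \|x\|\le1\}\times[0,1]$, and use homogeneity. Next take $v=z+e$ with $e\in Q$, $\|e\|\le1$, and put $c=(\|z\|+1)/\delta$. Then $x/(1+s)$ has norm at most $c$, and its image is $\ge z+e/(1+c)$. Since $h\le|h|$ for all $h\in Z$, the last assertion follows. ∎

The arguments for the following two lemmas are taken from the proofs of Theorems 1–3 of [15].

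**LEMMA 1.** *Let $\{e_n\}\subset Z$ decrease and converge weakly to $0$, and let $V$ be an $s(Z,W)$-neighborhood of $0$. Then there is $q\in V\cap Q$ with $0\le e_n\le q$ for all large $n$. In the lattice case, therefore, $\|e_n\|\to0$.*

PROOF. Since $Q$ is closed, $e_n\ge0$. A convex set has the same weak and Mackey closures, so some convex combination $q$ of $e_1,\dots,e_m$ lies in $V$. Then $e_n\le q$ for $n\ge m$. ∎

Under (D) we write $B_n=A-A_n$ and $d_n=z_n-z_0$. The sequences $\{d_n\}$ and $\{B_nx\}$, for $x\in P$, decrease weakly to $0$.

**LEMMA 2.** *Assume* (D). *If $S$ lies in the weak closure of $\bigcup S_n$, then $M_n\to M$.*

PROOF. We have $S_n\subset S_{n+1}\subset S$ and $y_n\ge y_{n+1}\ge y_0$, so $M_n\ge M_{n+1}\ge M$. For $x\in S_m$ we have $\lim M_n\le\lim\langle x,y_n\rangle=\langle x,y_0\rangle$. This inequality extends to the weak closure of $\bigcup S_m$. ∎

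Finally we recall a standard way of producing disjoint sequences (cf. [1]).

**LEMMA 3.** *In the lattice case let $\{v_k\}\subset Q$ be bounded, and let $\{w_k\}\subset W_1$ tend weak\* to $0$. After passing to a subsequence, there are pairwise disjoint $q_k$ with $0\le q_k\le v_k$ and $\langle v_k-q_k,w_k\rangle\to0$.*

PROOF. Select the subsequence so that $4^k\langle\sum_{i<k}v_i,w_k\rangle\le1/k$. Put $v=\sum2^{-i}v_i$ and

$$q_k=\Big(v_k-4^k\sum_{i<k}v_i-2^{-k}v\Big)^+.$$

Then $0\le\langle v_k-q_k,w_k\rangle\le1/k+2^{-k}\|v\|$. For $j<k$ we have $q_j\le(v_j-4^{-k}v_k)^+$ and $q_k\le4^k(v_j-4^{-k}v_k)^-$, so $q_j$ and $q_k$ are disjoint. ∎

## § 3. The case where the values decrease

We begin with arbitrary paired spaces.

**THEOREM 1.** *Suppose that there are $u\in P$, a weakly bounded set $K\subset[0,u]$ and an $s(Z,W)$-neighborhood $V$ of $0$ such that*

$$z_0+(V\cap Q)\subset A(K)-Q .$$

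*Then* (D) *implies $M_n\to M$.*

PROOF. Let $x\in S$ and $0<t<1$, and put $e_n=d_n+B_n(x+u)$. By Lemma 1 there are $q\in V\cap Q$ and $n$ with $e_n\le tq$. Choose $x'\in K$ with $Ax'\ge z_0+q$, and put $x_t=(1-t)x+tx'$. Since $0\le x_t\le x+u$,

$$A_nx_t-z_n=(Ax_t-z_0)-B_nx_t-d_n\ge tq-e_n\ge0 .$$

Thus $x_t\in\bigcup S_n$. As $K$ is bounded, $x_t\to x$ weakly when $t\to0$, and Lemma 2 applies. ∎

Slater's condition gives this hypothesis with $K=\{u\}$. From here up to Theorem 5 we are in the lattice case.

**LEMMA 4.** *$\rho=\infty$ if and only if $z_0$ is interior to $A([0,u])-Q$ for some $u\in P$.*

PROOF. Recall that $\sup_{x\in[0,u]}\langle Ax,w\rangle=\langle u,f(w)\rangle$. If $A([0,u])-Q$ contains a ball of radius $\delta$ about $z_0$, then $\langle u,f(w)\rangle-\langle z_0,w\rangle\ge\delta$ on $W_1$. Hence $N_{u,t}\ge t\delta$ for all $t$, and $\rho=\infty$.

Conversely, let $\rho=\infty$. Choose $u$ and $t$ with $N_{u,t}\ge\|A\|+1$ on $W_1$. Then $\langle u,f(w)\rangle+\langle z_0,w\rangle^-\ge1/t$. By Proposition 3 there is $\bar x\in S$, and it satisfies $\langle\bar x,f(w)\rangle\ge\langle z_0,w\rangle^+$. Therefore $\langle u+\bar x,f(w)\rangle-\langle z_0,w\rangle\ge1/t$ on $W_1$. Apply Proposition 2 with $C=[0,u+\bar x]$. ∎

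**LEMMA 5.** *Assume* (D), *and let $\sigma(A_n,z_n)>\delta>0$ for all $n\ge m$. Then*

$$\operatorname{dist}(x,S_n)\le\delta^{-1}(1+\|x\|)\,\|B_nx+d_n\|\qquad(x\in S,\ n\ge m),\tag{3}$$

*and $M_n\to M$.*

PROOF. Put $v=B_nx+d_n$, so that $A_nx-z_n\ge-v$. By (2) there are $x'\in P$ and $s\ge0$ with $A_nx'-sz_n\ge v$ and $\max(\|x'\|,s)\le\|v\|/\delta$. The point $(x+x')/(1+s)$ lies in $S_n$, and its distance from $x$ is at most $\|x'\|+s\|x\|$. This proves (3). Lemmas 1 and 2 give the convergence. ∎

**THEOREM 2.** *Assume* (D) *and $\beta<\rho$. Then* (3) *holds for some $\delta>0$ and $m$, and $M_n\to M$.*

PROOF. Choose $\lambda>\beta$, $u$ and $t$ with $N_{u,t}\ge\lambda$ on $W_1$. For $w\in W_1$ we have

$$f(w)\le(A_n^*w)^++B_n^*w,\qquad\langle z_0,w\rangle^-\le\langle z_n,w\rangle^-+\|d_n\| .$$

Inserting these in (1) and taking the infimum over $w$, we obtain

$$\lambda\le(1+t\|u\|+t)\,\sigma(A_n,z_n)+\|B_n\|+t\|B_nu\|+t\|d_n\| .$$

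The last two terms tend to $0$ by Lemma 1, and $\|B_n\|\to\beta<\lambda$. Hence Lemma 5 applies. ∎

In particular, if $y_n=y_0$ and $x$ is optimal, then $M_n-M=O(\|B_nx+d_n\|)$.

We turn to the converse. From now on $\mu$ is $\sigma$-finite. We write $e\otimes h$ for the operator $x\mapsto\langle x,h\rangle e$.

**THEOREM 3.** *Let $X=L^p(\mu)$, $1\le p\le\infty$, and suppose $\rho<\infty$. Then there are a sequence satisfying* (D), *with $y_n=y_0$ and $\beta\le\|A\|$, and elements $w_n\in W_1$ such that*

$$A_n^*w_n\le0,\qquad\langle z_n,w_n\rangle>0.\tag{4}$$

*In particular $S_n=\emptyset$ for all $n$. If $p>1$ and $Z$ is $L^r(\nu)$ $(1\le r\le\infty)$ or $C_0(\Omega)$, the sequence can be chosen with $\beta=\rho$.*

PROOF. A change of density is a lattice isometry, so we may take $\mu$ to be a probability measure. We pass to subsequences without changing the notation.

*Step 1. Choice of the functionals.* Choose $w_k\in W_1$ with $N_{1,k}(w_k)\le\rho+1/k$, where $1$ is the constant function, and put $f_k=f(w_k)$. Then $\limsup\|f_k\|\le\rho$, $\langle1,f_k\rangle\to0$ and $\langle z_0,w_k\rangle^-\to0$. The $f_k$ are positive and bounded in norm, and bounded functions are dense in $X$. Hence $\langle x,f_k\rangle\to0$ for every $x\in X$. It follows that $\inf N_{u,t}\le\liminf\|f_k\|$ for all $u$ and $t$. Thus

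$$\|f_k\|\to\rho .$$

*Step 2. A reduction.* It suffices to find, along a subsequence, positive operators $T_n:X\to Z$ such that

$$T_{n+1}\le T_n,\qquad\|T_nx\|\to0\quad(x\in X),\qquad\|(f_n-T_n^*w_n)^+\|\to0,\tag{5}$$

with $\lim\|T_n\|\le\|A\|$, or with $\lim\|T_n\|\le\rho$ for the last assertion.

Indeed, put $h_n=(f_n-T_n^*w_n)^+$. We may suppose $\sum\|h_n\|<\infty$ and $\sum\langle z_0,w_n\rangle^-<\infty$. Take $e_n\in Q$ with $\|e_n\|\le2$ and $\langle e_n,w_n\rangle=1$. We add rank-one corrections of the kind used in [4; 8; 10]:

$$B_n=T_n+\sum_{k\ge n}e_k\otimes h_k,\qquad d_n=\sum_{k\ge n}\big(\langle z_0,w_k\rangle^-+2^{-k}\big)e_k .$$

Then $A_n=A-B_n$ and $z_n=z_0+d_n$ satisfy (D), and $\beta=\lim\|T_n\|$. Moreover

$$B_n^*w_n\ge T_n^*w_n+h_n\ge f_n\ge A^*w_n,\qquad\langle z_n,w_n\rangle\ge2^{-n},$$

which is (4). The inequality $\beta\ge\rho$ is automatic. For if $\rho>0$, then $M<\infty=M_n$ by Proposition 3, and Theorem 2 excludes $\beta<\rho$.

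If $\rho=0$, take $T_n=0$. This settles $p=\infty$, where $\|f_k\|=\langle1,f_k\rangle\to0$. Suppose henceforth that $\rho>0$ and $p<\infty$. Put

$$\varepsilon_k=\Big(\int f_k\,d\mu\Big)^{1/2},\qquad F_k=\{f_k>\varepsilon_k\}.$$

Then $\mu(F_k)\le\varepsilon_k$, and we may suppose $\sum\varepsilon_k<\infty$. Note that $f_k=A^*w_k$ on $F_k$.

*Step 3. The case $p=1$.* Almost every point belongs to only finitely many $F_k$. Divide the space according to this finite set of indices, and subdivide each part finitely according to the values of the corresponding bounded functions $f_k$. Up to a null set we obtain a countable partition into sets $G$ of positive measure with the following property: for each $k$, either $G\cap F_k=\emptyset$, or $G\subset F_k$ and $f_k$ oscillates by at most $1/k$ on $G$. Put

$$b_G=\frac{(A1_G)^+}{\mu(G)},\qquad H_n=\bigcup_{k\ge n}F_k,\qquad T_nx=\sum_{G\subset H_n}\Big(\int_Gx\,d\mu\Big)b_G .$$

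These operators are positive and decreasing, and $\|T_nx\|\le\|A\|\int_{H_n}|x|\,d\mu\to0$. On a set $G\subset F_n$ we have

$$T_n^*w_n=\langle b_G,w_n\rangle\ge\frac1{\mu(G)}\int_Gf_n\,d\mu\ge f_n-\frac1n .$$

Outside $F_n$ we have $f_n\le\varepsilon_n$ and $T_n^*w_n\ge0$. Hence (5) holds, with $\|T_n\|\le\|A\|$.

*Step 4. The case $1<p<\infty$.* First, $w_k\to0$ weak\*. Indeed, for $q\in Q$, (2) provides $x\in P$ and $s\ge0$ with $q\le Ax-sz_0$, so that

$$0\le\langle q,w_k\rangle\le\langle x,f_k\rangle+s\langle z_0,w_k\rangle^-\to0 .$$

Next we separate the supports of the $f_k$, following Kadec and Pełczyński [6]. The conjugate exponent of $p$ is finite and $\mu(F_j)\to0$, so we may suppose $\|f_k1_{F_j}\|\le2^{-j}$ for $k<j$. The sets $E_k=F_k\setminus\bigcup_{j>k}F_j$ are disjoint, and $\varphi_k=f_k1_{E_k}$ satisfies $\|f_k-\varphi_k\|\le\varepsilon_k+2^{-k}$. Thus $\|\varphi_k\|\to\rho$, and we may suppose $\varphi_k\ne0$. Choose $x_k\in P$ of norm $1$, supported in $E_k$, with $\langle x_k,\varphi_k\rangle=\|\varphi_k\|$. Then $\langle Ax_k,w_k\rangle=\|\varphi_k\|$.

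Lemma 3, applied to $v_k=(Ax_k)^+$, gives disjoint $q_k$ with $0\le q_k\le|Ax_k|$ and

$$\liminf\langle q_k,w_k\rangle\ge\rho.\tag{6}$$

Let $a_1,\dots,a_m$ be real numbers. Each $a_jAx_j$ is the mean of $\theta_j\sum_k\theta_ka_kAx_k$ over all choices of signs $\theta_k=\pm1$. By disjointness,

$$\Big|\sum_ka_kq_k\Big|=\bigvee_k|a_k|q_k\le2^{-m}\sum_\theta\Big|A\Big(\sum_k\theta_ka_kx_k\Big)\Big| .$$

Since the $x_k$ have disjoint supports, we obtain, with $c=\|A\|$,

$$\Big\|\sum_ka_kq_k\Big\|\le c\Big(\sum_k|a_k|^p\Big)^{1/p}.\tag{7}$$

Suppose now that $Z$ is $L^r(\nu)$, or is $C_0(\Omega)$, in which case we put $r=\infty$. The left side of (7) is then the $\ell^r$-norm of $(a_k\|q_k\|)$. As $\liminf\|q_k\|\ge\rho>0$, (7) forces $r\ge p$. We therefore make a new choice. Apply Lemma 3 to elements $v_k\in Q$ with $\|v_k\|=\rho$ and $\langle v_k,w_k\rangle\to\rho$. The new $q_k$ satisfy (6), and since $r\ge p$ they satisfy (7) with $c=\rho$.

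In either case define

$$T_n=\rho^{-1}\sum_{k\ge n}q_k\otimes\varphi_k .$$

By (7) and Hölder's inequality the series converges at every $x$, and

$$\|T_nx\|\le\frac c\rho\,\sup_{k\ge n}\|\varphi_k\|\,\Big(\sum_{k\ge n}\|x1_{E_k}\|^p\Big)^{1/p}.$$

Thus $T_n$ decreases pointwise to $0$, and $\lim\|T_n\|\le c$. Finally $T_n^*w_n\ge\rho^{-1}\langle q_n,w_n\rangle\varphi_n$, so (6) gives the last part of (5). ∎

Lemma 4 and Theorems 2 and 3 together prove our main result.

**THEOREM 4.** *In the lattice case let $X=L^p(\mu)$, $1\le p\le\infty$, and $S\ne\emptyset$. The following are equivalent:*

(a) *$M_n\to M$ for every sequence satisfying* (D);

(b) *$M_n\to M$ for every sequence satisfying* (D) *with $y_n=y_0$;*

(c) *$z_0$ is interior to $A([0,u])-Q$ for some $u\in P$;*

(d) *$\rho=\infty$.*

*Suppose further that $p>1$ and that $Z$ is $L^r(\nu)$ $(1\le r\le\infty)$ or $C_0(\Omega)$, and let $0\le b<\infty$. Then $M_n\to M$ for every sequence satisfying* (D) *and $\beta\le b$ if and only if $b<\rho$.*

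For the other pairs $(p,Z)$, Theorems 2 and 3 only place the threshold between $\rho$ and $\|A\|$ when $\rho$ is finite.

As a consequence, Theorem 2 of [15] has a converse for a large class of operators.

**COROLLARY.** *Under the first assumptions of Theorem 4, suppose that $A\le T$ for some positive operator $T$. Then* (a) *is equivalent to Slater's condition.*

PROOF. Slater's condition implies (a) by Theorem 1. If (c) holds, the inclusion $A([0,u])-Q\subset Tu-Q$ shows that $Q^\circ\ne\emptyset$. For a small $q\in Q^\circ$ there is $x\in[0,u]$ with $Ax\ge z_0+q$, and then $Ax-z_0\in Q^\circ$. ∎

We now admit equality constraints. Let $X=L^p(\mu)$ with $1<p<\infty$, and let $P$ be its positive cone. Let

$$Z=L^r(\nu)\times E,\qquad Q=L^r_+(\nu)\times\{0\},$$

where $1\le r\le\infty$, $L^r(\nu)\neq\{0\}$ and $E$ is any Banach space. As before $Y=X^*$, $W=Z^*$ and $A$ is bounded. Define $\rho$ and $\sigma$ by the same formulas, with $W_1=\{(w',w'');\ w'\ge0,\ \|w'\|=1\}$. Under (D) the elements $d_n$ and $B_nx$ lie in $L^r(\nu)\times\{0\}$, which we identify with $L^r(\nu)$.

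**THEOREM 5.** *In this setting let $S\ne\emptyset$.*

(i) *Condition* (D) *and $\beta<\rho$ imply $M_n\to M$.*

(ii) *If $\rho=0$, or if $\rho<\infty$ and $p\le r$, then some sequence satisfying* (D) *has $\beta=\rho$ and $S_n=\emptyset$ for all $n$.*

(iii) *If $r<p$, then* (D) *implies $\beta=0$.*

*Hence $M_n\to M$ for all sequences satisfying* (D) *if and only if $\rho=\infty$ when $p\le r$, and if and only if $\rho>0$ when $r<p$.*

PROOF. (i) The set $C$ in the proof of Proposition 3 is now weakly compact, so $T(C)-Q$ is closed and convex. Its support function is infinite unless $w'\ge0$, and it is always at least $\sigma(A,z)\|w'\|$. Hence (2) holds for all $v\in L^r(\nu)$. Lemma 5 uses no other $v$. The inequalities in the proof of Theorem 2 also remain valid, because $B_n^*w$ and $\langle d_n,w\rangle$ depend only on $w'$.

(ii) Steps 1 and 2 of the proof of Theorem 3 apply without change, and they settle the case $\rho=0$. If $\rho>0$, the beginning of Step 4 shows that $w_k'\to0$ weak\*, and it produces the $\varphi_k$. Since $p\le r$ is assumed, we pass directly to the second choice of the $q_k$, applying Lemma 3 in $L^r(\nu)$ to $\{w_k'\}$. The definition of $T_n$ and the verification of (5) are unchanged.

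(iii) This is a familiar property of positive operators (cf. [3]); we give the argument. Let $\mu$ be a probability measure and suppose $\beta>0$. Choose $x_n\in P$ with $\|x_n\|\le1$ and $\|B_nx_n\|\ge\beta/2$, and numbers $c_n\to\infty$ with $c_n\|B_n1\|\to0$. The functions $\xi_n=x_n1_{\{x_n>c_n\}}$ satisfy $\liminf\|B_1\xi_n\|\ge\beta/2$, and the measures of their supports tend to $0$. Separating the supports as in Step 4, we get disjoint $\eta_n\in P$ with $\|\eta_n\|\le1$ and $\|B_1\eta_n\|\ge\beta/4$. Since the $B_1\eta_n$ are non-negative,

$$\tfrac\beta4J^{1/r}\le\Big\|\sum_{n\le J}B_1\eta_n\Big\|\le\|B_1\|J^{1/p}\qquad\text{for all }J .$$

This is impossible when $r<p$. ∎

## § 4. The case where the values increase

All programs in this section are regular. Under (U) we have $S\subset S_n$ and $y_n\le y_0$, so that

$$M_n^*\le M_n\le M.\tag{8}$$

The dual programs $(-A_n^*,Q^+,P^+,-z_n,-y_n)$ satisfy (D). As in [15], this allows us to transfer the results of § 3.

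**THEOREM 6.** *Suppose that there are $v\in Q^+$ and a weakly bounded set $K\subset[0,v]$ such that $y_0$ is in the $s(Y,X)$-interior of $A^*(K)+P^+$. Then* (U) *implies $M_n\to M$.*

PROOF. Theorem 1, applied to the dual programs, gives $M_n^*\to M^*$. Proposition 1 gives $M^*=M$. Now use (8). ∎

The choice $K=\{v\}$ yields Theorem 7 of [15].

Next let $Y$ and $W$ be non-zero Banach lattices, let $X=Y^*$ and $Z=W^*$, and let $P$ and $Q$ be the positive cones. This includes programs whose variable is a Radon measure on a compact space. The dual program is in the lattice case, and its constant (1) is

$$\rho^*=\sup_{v\in Q^+,\ t>0}\ \inf_{x\in P,\ \|x\|=1}\big\{\|(Ax)^-\|+t\langle(Ax)^-,v\rangle+t\langle x,y_0\rangle^+\big\}.$$

We again write $\beta=\lim\|A_n-A\|$.

**THEOREM 7.** *In this setting,* (U) *and $\beta<\rho^*$ imply $M_n\to M$. Suppose moreover that $W=L^p(\mu)$, $1\le p\le\infty$, and that $M$ is finite. Then:*

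(i) *$M_n\to M$ for every sequence satisfying* (U) *if and only if $y_0$ is interior to $A^*([0,v])+P^+$ for some $v\in Q^+$.*

(ii) *If $p>1$ and $Y$ is $L^r(\nu)$ $(1\le r\le\infty)$ or $C_0(\Omega)$, and if $0\le b<\infty$, then $M_n\to M$ for every sequence satisfying* (U) *and $\beta\le b$ if and only if $b<\rho^*$.*

PROOF. Let $\beta<\rho^*$. Theorem 2 gives $M_n^*\to M^*$. Proposition 3, applied to the dual program, verifies the hypothesis of Proposition 1. Hence $M^*=M$, and (8) proves the first assertion.

By Lemma 4, the condition in (i) means $\rho^*=\infty$. Suppose $\rho^*<\infty$, and apply Theorem 3 to the dual program. It gives positive operators $C_n:W\to Y$ decreasing pointwise to $0$, elements $d_n\in P^+$ decreasing to $0$, and $x_n\in P$. On putting $A_n=A+C_n^*$, $y_n=y_0-d_n$ and $z_n=z_0$, relation (4) reads

$$A_nx_n\ge0,\qquad\langle x_n,y_n\rangle<0 .$$

These programs are regular and satisfy (U), and in case (ii) we may take $\beta=\rho^*$. For $x\in S$ and $s\ge0$ we have $x+sx_n\in S_n$. Therefore $M_n=-\infty$ for all $n$, while $M$ is finite. ∎

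## § 5. Examples and counter examples

All the examples are in the lattice case. We denote by $e_k$ the unit vectors of the sequence spaces, and by $r_k$ $(k\ge1)$ the Rademacher functions on $[0,1]$. The $r_k$ have mean zero, so Khintchine's inequality provides $c_0>0$ with

$$\int_0^1\Big(\sum w_kr_k\Big)^+dt\ge c_0\|w\|_2\qquad(w\in\ell^2).\tag{9}$$

The first example lies outside both Slater's condition and the theory of perturbations which are small in norm.

**EXAMPLE 1.** Let $X=L^2[0,1]$, $Z=\ell^2$ and $Ax=(\int xr_k\,dt)_k$. Then $Q^\circ=\emptyset$, but (9) gives $\rho=\infty$ for every $z_0$. So (D) always implies $M_n\to M$. Here $\beta$ can be any number $L\ge0$: take $B_n=L\sum_{k\ge n}e_k\otimes\psi_k$, where the $\psi_k\ge0$ are disjoint and of norm $1$.

Monotonicity is essential. If $A_n$ is $A$ with its $n$-th row replaced by zero, then $\|A_nx-Ax\|\to0$ for every $x$. Yet $S_n=\emptyset$ when $z_n=z_0$ has all coordinates positive.

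The second example has a finite threshold, at which convergence fails with finite values.

**EXAMPLE 2.** Let $X=Z=\ell^2$, with indices $0,1,2,\dots$, and let

$$Ax=(-x_0,a_1x_1,a_2x_2,\dots),\qquad y_0=z_0=-e_0,$$

where $a_k>0$ and $a_k\to1$. Then $M=-1$, and $\sigma(A,z_0)\le a_1$, which may be arbitrarily small.

However, $\rho=1$. The vectors $w=e_k$, $k\to\infty$, give $\rho\le1$. If $0<\lambda<1$ and $a_k\ge\lambda$ for $k>m$, then $u=\sum_{k=1}^me_k/a_k$ gives $N_{u,1}\ge\lambda$ on $W_1$.

Now take $B_nx=\sum_{k\ge n}(a_kx_k+2^{-k}x_0)e_k$, $y_n=y_0$ and $z_n=z_0$. Then $\beta=1$, and every $x\in S_n$ has $x_0=0$. Thus $M_n=0>M$ for all $n$.

The last two examples show that the restrictions on $X$ in Theorem 4 cannot be omitted. In both we use the following remark. Under (D) the numbers $\inf_{w\in W_1}\|(A_n^*w)^+\|$ increase with $n$, and they do not exceed $\sigma(A_n,z_n)$. By Lemma 5, if $M_n\not\to M$ they all vanish. In that event there are $w_n\in W_1$ with

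$$\|(A_n^*w_n)^+\|\le1/n.\tag{10}$$

**EXAMPLE 3.** Let $X=\ell^1$, $Z=\ell^2$, $z_0=0$ and $L>1$. Let $\{a_j\}$ be dense in $\{a\in Q;\ \|a\|_2\le L,\ \|a\|_\infty\le1\}$, and put $Ax=\sum x_ja_j$. Then $\|A\|=L$. For $w\ge0$ we have $A^*w\ge0$ and $\|A^*w\|\ge\|w\|_2$, with $\|A^*w\|=L\|w\|_2$ if $\|w\|_\infty\le\|w\|_2/L$. The vectors $A^*e_k$ have norm $1$ and tend weak\* to $0$. Hence $\rho=1$.

Suppose that (D) holds and $M_n\not\to M$. By (10), $\langle a_j,w_n\rangle\le\|B_ne_j\|+1/n$ for each $j$, so $w_n\to0$ weakly. Fix $m$ and an integer $J\ge4L^2$. For any $N\ge m$ we can choose $J$ of the $w_n$ with $n\ge N$, far enough apart that their sum $w$ has $\|w\|_\infty\le2$. Since $\|w\|_2\ge\sqrt J$, (10) gives

$$L\|w\|_2=\|A^*w\|\le\|B_m\|\,\|w\|_2+J/N .$$

Letting $N\to\infty$, we find $\|B_m\|\ge L$, and so $\beta\ge L$. In view of Theorem 3, the threshold here is $\|A\|=L$ and not $\rho=1$.

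**EXAMPLE 4.** Let $X$ be the $\ell^1$-sum of countably many copies of $L^2[0,1]$. Let $Z=\ell^2$, $z_0=0$ and

$$Ax=\sum_j\sum_{k\le j}\Big(\int x_jr_k\,dt\Big)e_k\qquad\text{for }x=(x_j).$$

The functional $f(e_k)$ has norm at most $1$ and vanishes on the first $k-1$ summands. Hence $\rho\le1$, and condition (c) of Theorem 4 fails.

Nevertheless (D) always implies $M_n\to M$. Otherwise take $w_n$ as in (10), and let $u_j$ be the constant function $1$ in the $j$-th summand. By (9),

$$c_0\Big(\sum_{k\le j}w_{n,k}^2\Big)^{1/2}\le\langle u_j,f(w_n)\rangle\le\langle B_nu_j,w_n\rangle+\frac1n .$$

Letting $n\to\infty$ with $j$ fixed shows that $w_n\to0$ weakly. On the other hand $B_nu_j\le B_1u_j$, and a subsequence of the bounded sequence $\{B_1u_j\}$ has a weak limit $b\in\ell^2$. Letting $j\to\infty$ along it, we get $c_0\le\langle b,w_n\rangle+1/n$ for all $n$. This is a contradiction.
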